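# How Many Views Make ArCL Invariant? A Sharp Threshold in the Content–Style Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmentation-robust Contrastive Learning (ArCL) draws $m$ views of each input and aligns the two whose embeddings are farthest apart. It is meant to learn features that no augmentation changes, but its existing guarantee does not describe the encoder that minimizes the loss. We determine how many views make that encoder invariant. We study the expected minibatch loss of SimCLR + ArCL over unrestricted encoders, when each augmentation redraws a random subset of $d$ independent style variables. Let $k$ be the embedding dimension and $B$ the batch size. Let $\alpha$ be the largest probability of an intersecting family of retained style sets, as in the Erdős–Ko–Rado theorem. For a fixed augmentation law with $0<\alpha<1$, the number of views needed in the worst case over data and temperature is
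$$\frac{\ln\min(k,B)}{\ln(1/\alpha)}+O(1).$$
Past this point every minimizer is exactly invariant, and a two-class example shows that fewer views do not suffice. If each style is redrawn independently with fixed probability $\eta\in(0,1)$ and $\min(k,B)\ge32d^2$, the threshold is $(2\eta-\eta^2)^{-d/2}$ up to a factor $O(\sqrt d\,\ln\min(k,B))$. The upper bounds rest on a version of Jung's theorem for random samples.

## 1 Introduction

A representation transfers more reliably when it ignores the factors that vary between domains. Contrastive learning specifies these factors through data augmentation. Its objective, however, has two competing terms. The alignment term penalizes features that change across views, while the regularizer rewards any feature that separates different inputs. A nuisance factor that usually survives augmentation can therefore be worth keeping.

Zhao et al. (2023) proposed ArCL to obtain invariant features. It replaces the average distance between views by the largest distance among $m$ views. Their Theorem 5.2 bounds the worst-case alignment loss by its sampled version, a statistical error, and a term of order $m^{-1/d_{\mathcal A}}$, where $d_{\mathcal A}$ is the number of augmentation parameters. Making the last term smaller than $\varepsilon$ takes about $\varepsilon^{-d_{\mathcal A}}$ views. Even then, the bound does not say whether the alignment term overcomes the regularizer.

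In this paper, we ask how far this guarantee can be improved for the encoder that ArCL prefers. We use the loss of their Algorithm 1, averaged over minibatches and minimized over all measurable encoders. The data consist of a content variable and $d$ independent styles, and a view redraws a random subset of the styles.

The answer depends on the probability $p_m$ that every two of $m$ views retain a common style.

- **Finitely many views give exact invariance.** If $m\ge4$ and $p_{m-2}$ is at most a small constant times $1/k+1/B$, every minimizer depends on the content alone (Theorem 3.3). No target accuracy enters this condition.
- **The condition is necessary, up to two views and a factor $O(d^2)$ in the probability.** If $p_m$ exceeds a constant times $d^2/k+d/B$, then on a two-class problem at sufficiently low temperature $\tau$, every near-minimizer has augmentation-robust loss at least $\tau/(2d)$ (Theorem 4.1).
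- **The two bounds locate the threshold.** They give its leading term in $\min(k,B)$, and its exponential rate in $d$ for independently applied transformations (Theorem 5.1). For one style, we determine it up to replacing $k$ by $k+5$ (Theorem 5.2).

In this model, then, the dependence on $\varepsilon$ can be removed, while exponential dependence on the number of transformations cannot. Larger embeddings and batches together increase the number of views required.

### Related Work

**Worst-pair objectives.** The closest work is Zhao et al. (2023), whose loss we analyze. Ferreira et al. (2023) study the selection of hard views empirically. Robinson et al. (2021) and Jiang et al. (2023) describe optimal embeddings under hard *negative* sampling. We know of no earlier bound, in either direction, on the number of views at which minimizers of the worst-pair loss become invariant.

**Invariance of contrastive minimizers.** Our data model is an independent-style version of the model of von Kügelgen et al. (2021). They show that alignment with entropy maximization isolates the content when the output dimension equals the content dimension. We make no such assumption on $k$. When positives are conditionally independent given a class (Arora et al., 2019), Awasthi et al. (2022) prove that optimal representations are constant on non-overlapping classes. This corresponds to redrawing every style in every view. Lemma 3.2 adapts their device of replacing a class by a random representative.

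**Geometric and combinatorial tools.** Jung's theorem (1901) implies that a distribution in $\mathbb R^k$ has squared diameter at least $2(1+1/k)$ times its variance; see also Lim and McCann (2021). Lemma 3.1 is a counterpart for the diameter of finitely many samples on a sphere. Its proof uses conformal centering, an idea associated with Hersch (1970). The values of $\alpha$ for product measures are classical (Erdős et al., 1961; Ahlswede and Katona, 1977; Fishburn et al., 1986).

## 2 Problem Formulation

An input is $X=(C,U_1,\dots,U_d)$. The content $C$ and the styles $U_i$ are independent, with arbitrary laws on standard Borel spaces. An encoder is any measurable map $f$ into the unit sphere of $\mathbb R^k$, where $k\ge2$. It includes the projection head, and it can absorb any injective rendering of these variables as an image.

The transformation $A_{S,u'}$ retains the content and the styles in $S\subseteq[d]$, and replaces each other style $u_i$ by $u_i'$. Let $\mathcal A$ be the set of these maps. A view is obtained by drawing $S$ from a law $\pi$ and drawing $u'$ independently from the law of $U$.

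Take $B\ge2$ independent inputs, and let $z_{j,a}$ be the embedding of the $a$-th view of the $j$-th input. For $m\ge2$, the expected loss of Algorithm 1 of Zhao et al. (2023) is
$$\mathcal L_m(f)=\frac{\mathcal M_m(f)}{2\tau}+\mathcal R(f),\qquad \mathcal M_m(f)=\mathbb E\max_{a,b\le m}\|z_{1,a}-z_{1,b}\|^2,$$
$$\mathcal R(f)=\mathbb E\ln\sum_{(j,a)\in([B]\times\{1,2\})\setminus\{(1,1)\}}\exp\left(-\frac{\|z_{1,1}-z_{j,a}\|^2}{2\tau}\right).$$
The case $m=2$ is SimCLR, and $\mathcal M_2$ is the usual alignment loss.

We measure dependence on style by
$$V(f)=\mathbb E\|f(C,U)-f(C,U')\|^2,$$
where $U'$ is an independent copy of $U$. The augmentation-robust loss satisfies
$$\mathcal L_{\rm AR}(f):=\mathbb E\sup_{A,A'\in\mathcal A}\|f(AX)-f(A'X)\|^2\ge V(f).$$
An encoder is *invariant* if it is a function of the content alone. If $V(f)=0$, then $f$ agrees almost surely with an invariant encoder, for which $\mathcal L_{\rm AR}=0$. Write $\mathcal L_{\rm inv}$ for the infimum of $\mathcal L_m$ over invariant encoders. It does not depend on $m$.

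**Definition 2.1.** We say that $m$ views *suffice* for $(\pi,k,B)$ if, for every content–style distribution and every $\tau>0$, each sequence with $\mathcal L_m(f_n)\to\inf\mathcal L_m$ has $V(f_n)\to0$. The *view threshold* $m^*$ is the smallest such $m\ge2$, or $\infty$ if there is none.

**Example 2.1.** Let the styles be uniform angles in $\mathbb R/\mathbb Z$, such as a hue and an orientation. For uniform $\theta\in[0,1]^d$, rotate the $i$-th angle by $\min(\theta_i/\eta,1)$. This family is Lipschitz in $\theta$ and has constant parameter density, like the families considered by Zhao et al. (2023). Its views have the joint law described above, with each style redrawn independently with probability $\eta$.

## 3 Exact Invariance: the Role of Disjoint Views

In this section, we give a condition under which the alignment term overcomes the regularizer on every data distribution of Section 2.

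**Definition 3.1.** For $m\ge2$ and independent $S_1,\dots,S_m\sim\pi$, let
$$p_m=\mathbb P(S_a\cap S_b\ne\emptyset\ \text{ for all }a<b).$$

Two views with disjoint retained sets are independent given the content, so their expected squared distance is $V(f)$. This alone does not beat the regularizer, which can gain up to the same amount from style. We need the maximum over several pairs to exceed $V(f)$ by a definite margin. The next lemma provides one.

**Lemma 3.1 (Jung's inequality for samples).** *Let $Z_1,Z_2,\dots$ be i.i.d. on the unit sphere of $\mathbb R^k$. Put $D_{ab}=\|Z_a-Z_b\|^2$ and $K=k+5$. Then*
$$\mathbb E|D_{12}-D_{13}|\ge\frac2K\,\mathbb ED_{12},\tag{1}$$
*and for every $r\ge1$,*
$$\mathbb E\max_{a,b\le r}D_{ab}\ge\frac{1-K^{1-r}}{1-K^{-1}}\,\mathbb ED_{12}.\tag{2}$$

The uniform law on the vertices of a regular simplex gives equality with $K=k+1$. Thus $k+5$ cannot be replaced by any number below $k+1$.

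The second lemma bounds what the regularizer can gain from style.

**Lemma 3.2.** *Every encoder satisfies $\mathcal M_2(f)\le V(f)$ and $\mathcal M_m(f)\ge(1-p_m)V(f)$. Moreover,*
$$2\tau\big(\mathcal L_m(f)-\mathcal L_{\rm inv}\big)\ \ge\ \mathcal M_m(f)-V(f)+\frac{V(f)-\mathcal M_2(f)}{2B-1}\ \ge\ -p_mV(f).\tag{3}$$

Combining the lemmas gives our upper bound.

**Theorem 3.3.** *There is an absolute constant $c_0\in(0,1/6)$ with the following property. Suppose that $m\ge4$ and*
$$p_{m-2}\le\frac1{2B-1}+\frac{c_0}k.$$
*Then, for every content–style distribution and every $\tau>0$, we have $\inf\mathcal L_m=\mathcal L_{\rm inv}$, and every encoder satisfies*
$$V(f)\le\frac{2\tau k}{c_0}\big(\mathcal L_m(f)-\inf\mathcal L_m\big).$$
*In particular, $m$ views suffice, and every minimizer agrees almost surely with an invariant encoder.*

**Remark 1.** If the label depends only on the content, an invariant encoder gives the same joint law of feature and label in every transformation-induced domain. One linear classifier is then optimal in all of them, which is the property ArCL was designed to achieve. When the content is nonconstant, the minimizers are nonconstant too, since any invariant encoder that is not almost surely constant has smaller loss than a constant one.

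## 4 Invariance Limitation: A Lower Bound on the Number of Views

The condition in Theorem 3.3 may look conservative, because it asks for a disjoint pair with probability close to one. We now show that this is needed. An encoder can make independent style vectors nearly equidistant. The maximum over pairs then costs little more than a single pair, and the rare event that all views overlap decides the optimum.

**Theorem 4.1.** *Let the content take two equally likely values, and let each style have any atomless law. Suppose that $0<\tau\le1$ and*
$$p_m\ge\frac{8d^2}k+\frac{8d}B+162\,d\,e^{-2/\tau}.$$
*Then every encoder with $\mathcal L_m(f)\le\inf\mathcal L_m+p_m/(4d)$ satisfies*
$$\mathcal L_{\rm AR}(f)\ge V(f)\ge\frac\tau{2d}.$$

Proposition 4.1 of Zhao et al. (2023) exhibits one non-invariant encoder with small average alignment loss. Theorem 4.1 applies to the method proposed as the remedy, and to all near-minimizers of its full objective. The bound $\tau/(2d)$ does not shrink with $m$ as long as the hypothesis holds. The theorem covers Example 2.1, so Lipschitz dependence on the augmentation parameters does not remove the obstruction.

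## 5 The View Threshold of ArCL

We now turn the two conditions into numbers of views. A family of subsets of $[d]$ is *intersecting* if any two members, equal or not, have a common element. Define
$$\alpha=\max\{\pi(\mathcal F):\mathcal F\text{ is intersecting}\},\qquad N=\min(k,B).$$

**Theorem 5.1.**

*(a) Fix $\pi$ with $0<\alpha<1$. Uniformly in $k,B\ge2$,*
$$m^*=\frac{\ln N}{\ln(1/\alpha)}+O_\pi(1).$$
*If instead $\alpha=1$ and $N>16d^2$, then $m^*=\infty$.*

*(b) Let $\pi$ be arbitrary and $N\ge256d^4/c_0$. If $M$ is the least $m\ge2$ with $p_m\le16d^2/N$, then $M\le m^*\le2M+2$.*

*(c) Suppose that each style is redrawn independently with probability $\eta\in(0,1)$, and that $N\ge32d^2$. Then*
$$(2\eta-\eta^2)^{-d/2}\ <\ m^*\ \le\ C_\eta\sqrt d\,(2\eta-\eta^2)^{-d/2}\ln N,$$
*where $C_\eta$ depends only on $\eta$.*

**Remark 2.** For independently applied transformations, the coefficient in (a) changes character at $\eta=1/2$. The weighted Erdős–Ko–Rado theorem (Ahlswede and Katona, 1977) states that an intersecting family has $p$-biased measure at most $p$ when $p\le1/2$. The sets containing a fixed element attain this bound. Hence, for fixed $d$,
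$$m^*=\frac{\ln N}{\ln\frac1{1-\eta}}+O_{d,\eta}(1)\qquad(1/2\le\eta<1).$$
For $\eta<1/2$ and odd $d$, an intersecting family contains at most one set from each complementary pair. The majority family contains the more probable one. So $\alpha=\mathbb P(\mathrm{Bin}(d,1-\eta)>d/2)$, and the coefficient of $\ln N$ grows exponentially with $d$. Part (c) shows that $m^*$ itself is exponential in $d$ in both regimes.

### 5.1 A Single Transformation

For one style, the nearly optimal constant in Lemma 3.1 gives a much more precise answer. Let the style be redrawn with probability $\eta\in(0,1)$, and define
$$P_K(m)=\Big(1-\eta+\frac\eta K\Big)^m+(K-1)\Big(\frac\eta K\Big)^m,\qquad \rho_K(m)=\frac{KP_K(m)-1}{K-1}.$$
Here $P_K(m)$ is the probability that all $m$ views agree when the style is uniform on $K$ values. It decreases with $m$.

**Theorem 5.2.** *Let $d=1$.*

*(a) If $\rho_{k+5}(m)<(1-\eta)^2/(2B-1)$, then $m$ views suffice.*

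*(b) If $\rho_k(m)>(1-\eta)^2/(2B-1)$, then they do not. Indeed, for constant content and an atomless style, $\inf\mathcal L_m<\mathcal L_{\rm inv}$ at every temperature.*

For $k=128$, the default dimension of SimCLR (Chen et al., 2020), and $B=512$, the two conditions determine the following thresholds exactly.

| Redraw probability $\eta$ | 0.8 | 0.5 | 0.2 |
|---|---|---|---|
| View threshold $m^*$ | 4 | 8 | 22 |

**Remark 3.** The theorem also limits how many views are safe. Take the style to be the whole input, so that a view is an unrelated sample with probability $\eta$. This is a model of false positives similar to that of Chuang et al. (2022). Invariance now means total collapse. In the last column of the table, 22 views make every minimizer constant on every dataset. With at most 21 views and atomless data, a constant encoder is not optimal.

**Remark 4.** Our results concern global optima of the expected loss. They do not address training dynamics or features below the projection head. We have not determined the threshold when $N$ is much smaller than $d^2$, and we do not know whether Lemma 3.1 holds with $K=k+1$.

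# Appendix

## A Proofs in Section 3

*Proof of Lemma 3.1.* Assume that $\bar D:=\mathbb ED_{12}>0$, and set $\Delta=\mathbb E|D_{12}-D_{13}|/(2\bar D)$.

**Centering.** Let $\mu=\mathbb EZ_1$, so that $\bar D=2(1-\|\mu\|^2)$ and $\|\mu\|<1$. There is a Lorentz boost of $\mathbb R\times\mathbb R^k$ sending $(1,\mu)$ to $(\sqrt{1-\|\mu\|^2},0)$. It is linear, and it preserves both the form $z_0z_0'-\langle z,z'\rangle$ and the forward light cone. It therefore sends $(1,Z_a)$ to $\sqrt{1-\|\mu\|^2}\,\omega_a(1,\hat Z_a)$, with $\omega_a>0$ and $\|\hat Z_a\|=1$. Consequently,
$$\mathbb E\omega_a=1,\qquad\mathbb E\,\omega_a\hat Z_a=0,\qquad D_{ab}=\bar D\,\omega_a\omega_b\big(1-\langle\hat Z_a,\hat Z_b\rangle\big).$$
In particular $\mathbb E[D_{12}-D_{13}\mid Z_2]=\bar D(\omega_2-1)$, and Jensen's inequality gives
$$\tfrac12\mathbb E|\omega_2-1|\le\Delta.\tag{4}$$

Let $\nu$ be the law of $\hat Z_1$ reweighted by $\omega_1$. It is a probability measure on the sphere with mean zero. Let $\Sigma$ be its covariance matrix, and put $s=\operatorname{tr}\Sigma^2$, $s_3=\operatorname{tr}\Sigma^3$ and $t=s/(s+s_3)\le1$.

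**A test function.** For $g,g'\in[-1,1]$, define
$$T(g,g')=(g'-g)\big(2t-t^2(1-gg')\big).$$
With $h=1-gg'$, we have $|g'-g|\le h\le2$. Hence $|T|\le th(2-th)\le1$.

Take $g=\langle\hat Z_1,\hat Z_2\rangle$ and $g'=\langle\hat Z_1,\hat Z_3\rangle$. Since $T$ is antisymmetric,
$$\Delta\ge\frac{\mathbb E[(D_{12}-D_{13})T]}{2\bar D}=\frac{\mathbb E[D_{12}T]}{\bar D}=\mathbb E\,\psi(\hat Z_3),$$
where
$$\psi(z)=\mathbb E_{x,y\sim\nu}\big[(1-\langle x,y\rangle)\,T(\langle x,y\rangle,\langle x,z\rangle)\big].$$
Put $v(x)=x^\top\Sigma x$ and $v_3(x)=\mathbb E_{y\sim\nu}\langle x,y\rangle^3$. Then $|v_3|\le v$ and $\mathbb E_\nu v=s$. Expanding, and using that $\nu$ has mean zero, gives
$$\psi(z)=(2t-t^2)s-t^2\,\mathbb E_{x\sim\nu}\big[v(x)\langle x,z\rangle^2+(v(x)-v_3(x))\langle x,z\rangle\big].$$
The expression in square brackets lies in $[-v(x),3v(x)]$, so $\sup\psi-\inf\psi\le4t^2s$. Also $v(x)^2\le x^\top\Sigma^2x$, so $\mathbb E_\nu v^2\le s_3$ and
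$$\mathbb E_\nu\psi=(2t-t^2)s-t^2\,\mathbb E_\nu v^2\ge2ts-t^2(s+s_3)=ts.$$
By (4), the law of $\hat Z_3$ is within total variation distance $\Delta$ of $\nu$. Therefore $\Delta\ge ts-4t^2s\Delta$, which gives
$$\frac1\Delta\le\frac1{ts}+4t\le\frac{s+s_3}{s^2}+4.$$

**The dimension.** The eigenvalues $\lambda_1,\dots,\lambda_k$ of $\Sigma$ are nonnegative and sum to one. Expanding $\sum_i(\lambda_i-1/k)^2(1-\lambda_i)\ge0$ yields
$$s+s_3\le(k+1)\Big(\frac{2s}k-\frac1{k^2}\Big)\le(k+1)s^2.$$
Thus $\Delta\ge1/(k+5)$, which is (1).

**More points.** The case $r=1$ of (2) is trivial. Let $F(\xi)=\mathbb P(D_{12}\le\xi\mid Z_1)$. Then
$$\mathbb E\int_0^\infty(1-F)\,d\xi=\bar D,\qquad\mathbb E\int_0^\infty F(1-F)\,d\xi=\tfrac12\mathbb E|D_{12}-D_{13}|=\bar D\Delta.\tag{5}$$
Apply Jensen's inequality to the probability measure $(1-F)\,d\xi\,d\mathbb P/\bar D$. For $r\ge2$,
$$\mathbb E\max_{2\le b\le r}D_{1b}=\mathbb E\int_0^\infty(1-F^{r-1})\,d\xi=\sum_{j=0}^{r-2}\mathbb E\int_0^\infty F^j(1-F)\,d\xi\ge\bar D\sum_{j=0}^{r-2}\Delta^j.$$
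This proves (2). ∎

*Proof of Lemma 3.2.* Fix a content $c$, and let $V_c$ be the value of $V(f)$ conditional on $C=c$. For $I\subseteq[d]$, put
$$\kappa_c(I)=2\,\mathbb E\big\|\mathbb E[f(c,U)\mid U_I]-\mathbb Ef(c,U)\big\|^2\in[0,V_c].$$
Two views with retained sets $S_a,S_b$ are conditionally i.i.d. given the styles in $S_a\cap S_b$. Hence, for $a\ne b$,
$$\mathbb E\big[\|z_{1,a}-z_{1,b}\|^2\mid c,S_1,\dots,S_m\big]=V_c-\kappa_c(S_a\cap S_b).\tag{6}$$
This gives $\mathcal M_2\le V$, also conditionally on the content. Since $\kappa_c(\emptyset)=0$, selecting a disjoint pair whenever one exists gives $\mathcal M_m\ge(1-p_m)V$. The second inequality in (3) follows.

For the first inequality, condition on the contents $C_1,\dots,C_B$ of the batch. Denote the $2B-1$ summands inside $\mathcal R(f)$ by $Y_\ell\in(0,1]$. Let $n_c$ count the summands with content $c$, and put $n=n_{C_1}\ge1$. Let $\bar Y$ be the mean of those with content $C_1$. Since $\bar Y\le1$,
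$$\ln\sum_\ell Y_\ell\ge\ln\bar Y+\ln\Big(n+\sum_{\ell:\ \text{content}\ne C_1}Y_\ell\Big).\tag{7}$$

One of the $n$ summands in $\bar Y$ comes from the second view of the first input. The others come from different inputs, whose styles are independent of the first. Concavity of the logarithm, (6), and $n\le2B-1$ give, after averaging over contents,
$$\mathbb E\ln\bar Y\ge-\frac1{2\tau}\Big(V-\frac{V-\mathcal M_2}{2B-1}\Big).\tag{8}$$

For each other content $c$ in the batch, choose one of its summands $\ell(c)$ uniformly at random. By concavity, the last term in (7) has expectation at least
$$\tilde{\mathcal R}=\mathbb E\ln\Big(n+\sum_{c\ne C_1}n_cY_{\ell(c)}\Big).$$
The first view and the chosen views come from distinct inputs. Their styles are therefore i.i.d. copies of $U$, independent of the contents.

It remains to show that $\tilde{\mathcal R}\ge\mathcal L_{\rm inv}$. Partition the content space into countably many cells, each of which is a single atom or has probability at most $\delta$. Give each cell an independent copy of $U$, and write $\tilde U(c)$ for the copy assigned to the cell of $c$. The random encoder $\tilde f(c,u)=f(c,\tilde U(c))$ is invariant.

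With probability at least $1-B^2\delta$, distinct contents in the batch lie in distinct cells. Given any such contents, the integrand of $\mathcal R(\tilde f)$ has the same law as that of $\tilde{\mathcal R}$. Both integrands lie in $[-2/\tau,\ln2B]$. Since $\mathbb E\mathcal R(\tilde f)\ge\mathcal L_{\rm inv}$, letting $\delta\to0$ proves the claim. Together with (7) and (8), this gives (3). ∎

*Proof of Theorem 3.3.* Condition on the content $c$ and on the retained sets. We first show that if four distinct views, numbered $1,\dots,4$, satisfy $S_1\cap S_2=S_3\cap S_4=\emptyset$, then
$$\mathbb E\max(G,H)\ge\Big(1+\frac1{4(k+5)}\Big)V_c,\tag{9}$$
where $G=\|z_{1,1}-z_{1,2}\|^2$ and $H=\|z_{1,3}-z_{1,4}\|^2$. Both have mean $V_c$, so the left side equals $V_c+\frac12\mathbb E|G-H|$.

Given the input's styles $U$, the variables $G$ and $H$ are independent. Let $G'$ be a further conditionally independent copy of $G$. The triangle inequality gives $\mathbb E|G-G'|\le2\,\mathbb E|G-H|$.

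Let $W=(W^1,W^2)$ list the styles of views 1 and 2. Its $2d$ coordinates are independent because $S_1\cap S_2=\emptyset$. Write $G=\Phi(W)=\|f(c,W^1)-f(c,W^2)\|^2$. Passing from $G$ to $G'$ redraws all coordinates of $W$ outside
$$I=(\{1\}\times S_1)\cup(\{2\}\times S_2).$$
Since $\Phi$ is symmetric in $W^1$ and $W^2$, redrawing all coordinates outside
$$I'=(\{1\}\times S_2)\cup(\{2\}\times S_1)$$
produces the same expected absolute change. The sets $I$ and $I'$ are disjoint, so performing the two operations in succession yields an independent copy $\tilde W$ of $W$. Thus
$$\mathbb E|\Phi(W)-\Phi(\tilde W)|\le2\,\mathbb E|G-G'|\le4\,\mathbb E|G-H|.$$
Now apply Lemma 3.1 to the law of $f(c,U)$, with $F$ as in (5). The distribution function of $\Phi(W)$ is $\mathbb EF$. By concavity of $x(1-x)$ and (1),
$$\mathbb E|\Phi(W)-\Phi(\tilde W)|=2\int_0^\infty(\mathbb EF)(1-\mathbb EF)\,d\xi\ge2\,\mathbb E\int_0^\infty F(1-F)\,d\xi\ge\frac{2V_c}{k+5}.$$
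This proves (9).

Next we average over the retained sets. Put $n=\lfloor m/2\rfloor$, and fix two disjoint groups of $n$ views. The conditional expectation of the largest squared distance satisfies three bounds.

- If some pair of retained sets is disjoint, it is at least $V_c$.
- If each group contains a disjoint pair, (9) applies. This has probability $(1-p_n)^2$.
- If no pair is disjoint, it is at least $V_c-\kappa_c(S_1\cap S_2)$. In this case $S_3,\dots,S_m$ pairwise intersect, an event of probability $p_{m-2}$ that is independent of $S_1,S_2$.

By (6), $\mathbb E\kappa_C(S_1\cap S_2)=V-\mathcal M_2$. Hence
$$\mathcal M_m\ge V-p_{m-2}(V-\mathcal M_2)+\frac{(1-p_n)^2}{4(k+5)}V.\tag{10}$$

A uniformly random set of $n$ views contains a given pair with probability $\frac{n(n-1)}{m(m-1)}\ge\frac1{10}$. Therefore $1-p_n\ge(1-p_m)/10$. The hypothesis gives $p_m\le p_{m-2}\le1/2$, so $1-p_n\ge1/20$.

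Take $c_0=1/12000$. Substituting (10) into (3), and using $0\le V-\mathcal M_2\le V$ and $k\ge2$, we obtain
$$2\tau\big(\mathcal L_m(f)-\mathcal L_{\rm inv}\big)\ge\Big(\frac1{1600(k+5)}-\frac{c_0}k\Big)V(f)\ge\frac{c_0}kV(f).$$
All the assertions follow. ∎

## B Proof in Section 4

*Proof of Theorem 4.1.* Label the contents $\pm1$. Since $p_m\le1$, the hypothesis implies $k\ge8d^2$. Put $K=1+\lfloor(k-1)/d\rfloor$, so that $K-1\ge k/(2d)$.

Split each style space into $K$ equally likely parts. Let $\phi_i$ send the parts of the $i$-th space to the vertices of a centered regular simplex of unit vectors in $\mathbb R^{K-1}$. Set $\phi=d^{-1/2}(\phi_1,\dots,\phi_d)$, padded with zeros to lie in $\mathbb R^{k-1}$. Define
$$f_0(c,u)=\big(\sqrt{1-\tau}\,c,\ \sqrt\tau\,\phi(u)\big).$$
Writing $\phi_{j,a}$ for the value of $\phi$ on view $(j,a)$, we have
$$\mathcal L_m(f_0)=-\mathbb E\min_{a,b\le m}\langle\phi_{1,a},\phi_{1,b}\rangle+\mathbb E\ln Q,$$
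$$Q=\sum_{(j,a)}\exp\Big(\langle\phi_{1,1},\phi_{j,a}\rangle-\frac{(1-\tau)(1-C_1C_j)}\tau\Big),$$
where the sum has the same index set as in $\mathcal R$.

Every inner product of two values of $\phi$ is at least $-1/(K-1)$. It is at least $1/d-1/(K-1)$ if the two views retain a common style. Hence
$$\mathbb E\min_{a,b\le m}\langle\phi_{1,a},\phi_{1,b}\rangle\ge\frac{p_m}d-\frac1{K-1}.\tag{11}$$

Let $n$ count the summands with content $C_1$. For an invariant encoder, each corresponding summand of $\mathcal R$ equals one, so $\mathcal L_{\rm inv}\ge\mathbb E\ln n$. Also $n=1+2J$ with $J\sim\mathrm{Bin}(B-1,1/2)$, which gives $\mathbb E[1/n]\le\mathbb E[1/(1+J)]\le2/B$.

Given the contents, the summands of $Q$ are of three kinds.

- The second view of the first input contributes at most $e$.
- A view of another input with the same content contributes $e^y$, where $|y|\le1$, $\mathbb Ey=0$ and $\mathbb Ey^2=1/(d(K-1))$. Since $e^y\le1+y+y^2$, its mean is at most $1+1/(K-1)$.
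- Each of the at most $2B$ views with the other content contributes at most $e^{3-2/\tau}$.

Using $\ln x\le x-1$, we get
$$\mathbb E\ln\frac Qn\le\frac{2(e-1)}B+\frac1{K-1}+4e^{3-2/\tau}.$$
Together with (11) and the hypothesis, this yields
$$\mathcal L_m(f_0)-\mathcal L_{\rm inv}\le-\frac{p_m}d+\frac{4d}k+\frac4B+81e^{-2/\tau}\le-\frac{p_m}{2d}.$$
If $f$ is within $p_m/(4d)$ of the infimum, then (3) gives
$$-\frac{p_mV(f)}{2\tau}\le\mathcal L_m(f)-\mathcal L_{\rm inv}\le-\frac{p_m}{4d}.$$
Thus $V(f)\ge\tau/(2d)$. ∎

## C Proofs in Section 5

*Proof of Theorem 5.1.* Theorem 4.1 with sufficiently small $\tau$, and Theorem 3.3, give two implications:
$$p_m>\frac{16d^2}N\ \Longrightarrow\ m\text{ views do not suffice},\tag{12}$$
$$m\ge4\ \text{ and }\ p_{m-2}\le\frac{c_0}N\ \Longrightarrow\ m\text{ views suffice}.\tag{13}$$
The sequence $p_m$ is nonincreasing. Splitting the views into independent groups gives $p_{jm}\le p_m^j$.

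(a) The sets $S_1,\dots,S_m$ pairwise intersect exactly when they all belong to one intersecting family. There are at most $2^{2^d}$ families, so
$$\alpha^m\le p_m\le2^{2^d}\alpha^m.$$
Substituting into (12) and (13) proves both claims.

(b) By (12), no $m<M$ suffices. Moreover, $p_{2M}\le p_M^2\le256d^4/N^2\le c_0/N$, so $2M+2$ views suffice by (13).

(c) Put $q=2\eta-\eta^2$. Two retained sets are disjoint with probability $q^d$. If $m\le q^{-d/2}$, then
$$p_m\ge1-\binom m2q^d>\frac12\ge\frac{16d^2}N,$$
and (12) gives the lower bound.

For the upper bound, condition two retained sets on being disjoint. Each coordinate then independently belongs to the first set, the second set, or neither. The probabilities are $\beta,\beta,1-2\beta$, where $\beta=(1-\eta)/(2-\eta)$. By Stirling's formula, both sets have size $j=\lfloor\beta d\rfloor$ with conditional probability at least $c_\eta/d$, for some $c_\eta>0$.

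Let $r=\mathbb P(|S|=j)$. Let $h$ be the probability that a uniform $j$-set is disjoint from a given $j$-set. We have just shown that $r^2h\ge c_\eta q^d/d$.

Take two groups of $n=\lceil(r^2h)^{-1/2}\rceil$ views. Let $Y$ count the pairs, with one view from each group, whose retained sets are disjoint and of size $j$. Then $\mathbb EY=n^2r^2h\ge1$, and in particular $nr\ge1$. Separating pairs of pairs by whether they share zero, one or two views gives
$$\mathbb EY^2\le(\mathbb EY)^2+2n^3r^3h^2+\mathbb EY\le4(\mathbb EY)^2.$$
By Cauchy–Schwarz, $\mathbb P(Y>0)\ge1/4$, so $p_{2n}\le3/4$. By (13), it suffices to use
$$2n\left\lceil\frac{\ln(N/c_0)}{\ln(4/3)}\right\rceil+2$$
views. This is at most $C_\eta\sqrt d\,q^{-d/2}\ln N$. ∎

*Proof of Theorem 5.2.* (a) Let $J\sim\mathrm{Bin}(m,\eta)$ count the views whose style is redrawn. Keep these views, together with one unchanged view if there is one. Given the content and the retained sets, this leaves $R=\min(J+1,m)$ views with i.i.d. styles. The binomial theorem gives $\mathbb EK^{1-R}=P_K(m)$. By (2), with $K=k+5$,
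$$\mathcal M_m\ge\frac{1-P_K(m)}{1-K^{-1}}V=\big(1-\rho_{k+5}(m)\big)V.$$
By (6), $V-\mathcal M_2=(1-\eta)^2V$. Hence (3) gives
$$2\tau\big(\mathcal L_m(f)-\mathcal L_{\rm inv}\big)\ge\Big(\frac{(1-\eta)^2}{2B-1}-\rho_{k+5}(m)\Big)V(f).$$
The coefficient is positive, so every minimizing sequence has $V\to0$.

(b) With constant content, $\mathcal L_{\rm inv}=\ln(2B-1)$. Let $\phi$ send $k$ equally likely parts of the style space to the vertices of a centered regular simplex of unit vectors in $\mathbb R^{k-1}$. Put $f_\varepsilon=(\sqrt{1-\varepsilon},\sqrt\varepsilon\,\phi)$.

The smallest inner product among the $m$ values of $\phi$ equals $1$ with probability $P_k(m)$, and $-1/(k-1)$ otherwise. Its mean is $\rho_k(m)$. The mean inner product is $(1-\eta)^2$ for two views of one input, and zero for views of different inputs. Expanding at $\varepsilon=0$,
$$\mathcal L_m(f_\varepsilon)=\mathcal L_{\rm inv}+\frac\varepsilon\tau\Big(\frac{(1-\eta)^2}{2B-1}-\rho_k(m)\Big)+O_\tau(\varepsilon^2).$$
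Thus $\inf\mathcal L_m<\mathcal L_{\rm inv}$. By (3), $V$ cannot tend to zero along a minimizing sequence. ∎
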